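\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\allowdisplaybreaks
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\R}{R_{\leftrightarrow}}
\newcommand{\Rs}{\widetilde{R}_{\leftrightarrow}}
\newcommand{\Isep}{I_{\mathrm{sep}}}
\newcommand{\psep}{p_{\mathrm{sep}}}
\newcommand{\Enc}{\mathsf{C}}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}

\begin{document}

\title{Unbounded Superadditivity of the LOCC-Assisted Distillable Randomness of Bipartite Quantum States}
\author{Claude}
\date{Autonomous unpublished manuscript}
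\maketitle

\begin{abstract}
The LOCC-assisted distillable randomness of a bipartite state counts the shared random bits that two parties can extract per copy, net of the classical bits that they exchange in either direction. Lami, Regula, Wang, and Wilde bounded it by a correlation measure that is subadditive on tensor products. We ask whether the distillable randomness is itself subadditive, and we find that it fails to be by almost the largest possible margin. For every sufficiently large $d$, there is a separable state of local dimension $d$ that yields at most $1/\log d$ bits per copy, even in the strong converse sense, but yields $\log d-O(\log\log d)$ bits when each copy comes with $O(\log\log d)$ ebits. We also prove that a fixed finite-dimensional state can raise the distillable randomness of other states by an unbounded amount if and only if it is entangled. Bound entanglement suffices. Furthermore, the LOCC-assisted distillable randomness is lockable and is not asymptotically continuous. The main tool is a single-letter strong converse bound for states in the interior of the separable set, valid for any number of rounds.
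\end{abstract}

\section{Introduction}

Two parties who share many copies of a state $\rho_{AB}$ can turn them into identical, uniformly random bits by local operations and classical communication (LOCC). The distillable randomness is the best rate at which they can do so, once every communicated bit has been deducted from the yield. The problem comes from classical information theory~\cite{AC98}. Devetak and Winter gave a regularized formula for the rate $R(\rho)$ achievable with one-way communication~\cite{DW04}. Lami, Regula, Wang, and Wilde~\cite{LRWW23} studied the rate $\R(\rho)$ achievable with arbitrarily many rounds, along with its strong converse variant $\Rs(\rho)\geq\R(\rho)$.

Much less is known about $\R$ than about $R$. Ref.~\cite{LRWW23} proved that $\Rs\leq\Gamma$, for a correlation measure $\Gamma$ built from the partial transpose. Further non-asymptotic bounds appear in~\cite{NW24}, and semi-definite bounds for the related task of localizing purity go back to~\cite{SHH05}. Recently, Wilde showed that $\R>R$ for every nontrivial qubit isotropic state~\cite{W26}.

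The bound of~\cite{LRWW23} is single-letter because $\Gamma$ is subadditive: tensoring any state with one ebit raises $\Gamma$ by at most one, which is the distillable randomness of the ebit. Here we ask whether $\R$ behaves in the same way. How much randomness is a state $\omega$ worth when it is supplied together with another state~$\rho$? If $\rho$ is separable and communication is one-way, there is no extra gain, since the additivity argument of~\cite{DW04} gives $R(\rho\otimes\omega)=R(\rho)+R(\omega)$. We show that the two-way answer is entirely different.

\begin{enumerate}
\item Let $\Phi$ denote an ebit. For all sufficiently large $d$, there are a separable state $\rho_d$ of local dimension $d$ and an integer $s=O(\log\log d)$ such that
\begin{align*}
\Rs(\rho_d)&\leq 1/\log d,\\
\R(\rho_d\otimes\Phi^{\otimes s})&\geq\log d-O(\log\log d)
\end{align*}
(Theorem~\ref{thm:ebits}). The second rate cannot exceed $\log d+s$ for any state of this dimension.

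\item For every entangled state $\omega$ and every $\varepsilon\in(0,1)$, there is a separable state $\rho$ such that $\Rs(\rho)\leq\varepsilon$ and $\R(\rho\otimes\omega)\geq1/\varepsilon$. A separable $\omega$ adds at most a constant that depends only on its dimension (Theorem~\ref{thm:dichotomy}).
\end{enumerate}

The first result limits the search for better converses. On $\rho_d$, no finite subadditive upper bound on $\R$ improves on $\log d$ to leading order, although the true value tends to zero. This applies to $\Gamma$ and to its regularization. We also deduce that $\R$ is not asymptotically continuous, and that discarding one classical bit can reduce it by nearly $\frac12\log d$.

Let us compare these results with earlier work. The one-way rate $R$ is known to be lockable~\cite{KW04,HHHO05} and to be small for suitable random states~\cite{HLW06}. Such statements do not constrain interactive protocols, in which the receiver may answer. Locking of two-way distillable entanglement and secret key was established recently~\cite{Lock26}. Masanes~\cite{M06} and Buscemi~\cite{B12} showed that every entangled state gives some advantage in a suitable one-shot task. In Theorem~\ref{thm:dichotomy} the advantage concerns an asymptotic rate, and it is unbounded for each fixed state. We know of no earlier result on the additivity of $\R$.

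Several of our ingredients are borrowed. The states are assembled from information locking schemes~\cite{DHLST04,HLSW04}, and Lemma~\ref{lem:uncertainty} is a variant of the metric uncertainty relation of Fawzi, Hayden, and Sen~\cite{FHS13}, proved by their method. We use conjugate coding~\cite{W83} as a memory that can be read once, in the spirit of~\cite{L14}, and Lemma~\ref{lem:game} rests on the Bell-measurement strategy of~\cite{B12}. Our converse compares a protocol with its run on a product state, as in~\cite{TW15} and~\cite[Lemma~9]{LRWW23}. It also uses the fact that separability survives conditioning on other copies, as in~\cite{DLT02,P09}. What we add is a bound on each individual transcript (Proposition~\ref{prop:transcript}), which gives a strong converse for all interactive protocols, and a way of chaining locks across the two parties (Propositions~\ref{prop:removal} and~\ref{prop:transfer}).

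The paper proceeds as follows. Section~\ref{sec:notation} fixes notation. Section~\ref{sec:ensembles} develops bounds for ensembles of product states, and Section~\ref{sec:randomness} recalls the distillation task. We prove the converse in Section~\ref{sec:converse} and the superadditivity theorems in Section~\ref{sec:super}. Section~\ref{sec:conclusion} lists some remaining questions.

\section{Notation}\label{sec:notation}

All systems are finite dimensional, all alphabets are finite, and $\log$ has base two. The binary entropy is $h_2$, the classical relative entropy is $D(\cdot\Vert\cdot)$, and $(x)_+\coloneqq\max\{x,0\}$. We write $\Phi$ for a maximally entangled state of two qubits, and
\begin{equation}
\overline{\Phi}^{N}\coloneqq\frac1N\sum_{m=1}^{N}\proj{m}\otimes\proj{m}.
\end{equation}
A state has local dimension $d$ if it acts on $\mathbb{C}^d\otimes\mathbb{C}^d$. In a mixture $\lambda\rho\oplus(1-\lambda)\rho'$, the two terms have orthogonal supports on each side, so that each party can tell them apart.

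A \emph{product operator} has the form $E_A\otimes E_B$ with $E_A,E_B\geq0$. A \emph{separable operator} is a finite sum of product operators, and a \emph{separable measurement} is a POVM with separable elements. The cut is always between all of Alice's systems and all of Bob's. We use two facts repeatedly:
\begin{enumerate}
\item the identity is an interior point of the cone of separable operators~\cite{ZHSL98};
\item if $E_{AA'BB'}$ and $G_{A'B'}$ are separable, then so is $\Tr_{A'B'}[E(I\otimes G)]$.
\end{enumerate}

\section{Accessible Information of Product Ensembles}\label{sec:ensembles}

A \emph{product ensemble} $\mathcal{E}=\{p(w),\sigma_w\}_{w\in\mathcal{W}}$ consists of probabilities $p(w)>0$ and product states $\sigma_w=\alpha_w\otimes\beta_w$. Its average is $\rho=\sum_wp(w)\sigma_w$. We call $\mathcal{E}$ \emph{spanning} if the $\sigma_w$ span the Hermitian operators on $AB$, in which case $\rho>0$. Let us define
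\begin{equation}
\Isep(\mathcal{E})\coloneqq\sup I(W;T),
\end{equation}
where $W\sim p$, and $T$ is the outcome of a separable measurement of $\sigma_W$. Refining a measurement cannot decrease $I(W;T)$, so it suffices to consider measurements whose elements are product operators. For $E\geq0$ with $\Tr[E\rho]>0$, the posterior distribution of the label is
\begin{equation}
q_E(w)\coloneqq p(w)\Tr[E\sigma_w]/\Tr[E\rho].
\end{equation}

\subsection{Bounds on Individual Outcomes}

The quantity $\Isep$ is an average over the outcomes of a measurement of one copy. For spanning ensembles it also controls each outcome of a measurement of many copies.

\begin{proposition}[Dual Certificate]\label{prop:dual}
Let $\mathcal{E}$ be a spanning product ensemble. There is a function $h:\mathcal{W}\to\mathbb{R}$ such that $\sum_wp(w)h(w)=\Isep(\mathcal{E})$ and, for every separable $E\neq0$,
\begin{equation}
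D(q_E\Vert p)\leq\sum_wq_E(w)h(w).\label{eq:dual}
\end{equation}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:dual}.
\end{proof}

\begin{proposition}[Transcript Bound]\label{prop:transcript}
Let $\mathcal{E}$ and $h$ be as in Proposition~\ref{prop:dual}. Let $E=E_A\otimes E_B$ be a nonzero product operator on $A^nB^n$, and let $q_E$ be its posterior for $n$ independent copies of $\mathcal{E}$. Then
\begin{equation}
\log\frac{\Tr[E\rho^{\otimes n}]}{\Tr[E(\rho_A\otimes\rho_B)^{\otimes n}]}\leq\sum_{w^n}q_E(w^n)\sum_{i=1}^nh(w_i).\label{eq:transcript}
\end{equation}
\end{proposition}

\begin{proof}
Set $f(w^n)\coloneqq\Tr[E_A\alpha_{w^n}]$ and $f'(w^n)\coloneqq\Tr[E_B\beta_{w^n}]$. With expectations taken under $p^n$, the numerator in~\eqref{eq:transcript} is $\mathbb{E}[ff']$ and the denominator is $\mathbb{E}[f]\,\mathbb{E}[f']$. The Cauchy--Schwarz and Jensen inequalities give
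\begin{align}
\sqrt{\frac{\mathbb{E}[f]\,\mathbb{E}[f']}{\mathbb{E}[ff']}}
&\geq\frac{\mathbb{E}[\sqrt{ff'}]}{\sqrt{\mathbb{E}[ff']}}
=\sum_{w^n}\sqrt{p^n(w^n)q_E(w^n)}\notag\\
&\geq2^{-D(q_E\Vert p^n)/2}.
\end{align}
Hence the left side of~\eqref{eq:transcript} is at most $D(q_E\Vert p^n)$.

Under $q_E$, the conditional distribution of $w_i$ given a prefix $w^{i-1}$ of positive probability is the single-copy posterior of
\begin{equation}
\Tr_{\neq i}\big[E\big(\sigma_{w^{i-1}}\otimes I\otimes\rho^{\otimes(n-i)}\big)\big].
\end{equation}
This operator is nonzero, and it is separable because $E$, $\sigma_{w^{i-1}}$, and $\rho$ are. We obtain~\eqref{eq:transcript} by expanding $D(q_E\Vert p^n)$ with the chain rule and applying~\eqref{eq:dual} to each term.
\end{proof}

\subsection{Ensembles of Ciphertexts}

We next describe a class of ensembles for which $\Isep$ can be estimated.

\begin{lemma}[Uncertainty Relation]\label{lem:uncertainty}
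There is a universal constant $C_0$ with the following property. Let $\eta\in(0,1)$ and $L\coloneqq\lceil C_0\eta^{-4}\rceil$, and let $N\geq k\geq2$ be integers. Then there are $k$ projective measurements $\{\Pi_{j,y}\}_{y=1}^N$ on $\mathbb{C}^{NL}$, indexed by $j\in\mathbb{Z}_k$ and with all projectors of rank $L$, such that for every state $\varphi$ the quantity
\begin{equation}
\Delta_j(\varphi)\coloneqq\frac12\sum_{y=1}^N\left|\Tr[\varphi\,\Pi_{j,y}]-\frac1N\right|
\end{equation}
exceeds $\eta$ for at most $L$ values of $j$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:uncertainty}.
\end{proof}

We fix one such family for each $\eta$, $k$, and $N$, and we call
\begin{equation}
\Enc(j;y)\coloneqq\Pi_{j,y}/L
\end{equation}
the \emph{ciphertext} with key $j$ and message $y$. The size $N$ of the message alphabet will be clear from the context. To \emph{decrypt} with key $j$ is to perform the $j$th measurement. The correct key recovers the message with certainty.

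Fix $\eta$ and $k$. Consider a product ensemble in which Alice holds a base state $\xi_{V_A}$ tensored with an ordered list of ciphertexts, and Bob holds a base state $\zeta_{V_B}$ tensored with another ordered list. Index all the ciphertext registers by $r$, and write the content of register $r$ as $\Enc(\mathsf{K}_r;\mathsf{Y}_r)$. Here $V_A$, $V_B$, $\mathsf{K}_r$, and $\mathsf{Y}_r$ are functions of the label $W$. The \emph{history} $\mathsf{H}_r$ consists of the base label of the party who owns register $r$, together with the keys and messages of that party's earlier registers.

The \emph{blank ensemble} is obtained by replacing every ciphertext with the maximally mixed state, leaving the labels unchanged. Let
\begin{equation}
\theta_r\coloneqq\sup\Pr[\mathsf{K}_r\in S(T,\mathsf{H}_r)],
\end{equation}
where $T$ is the outcome of a separable measurement of the blank ensemble, and $S$ is any function whose values are sets of at most $L$ keys. We call the key $\mathsf{K}_r$ \emph{fresh} if it is uniform and independent of $(V_A,V_B,\mathsf{H}_r)$. For a fresh key, $\theta_r\leq L/k$.

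\begin{proposition}[Removal of Ciphertexts]\label{prop:removal}
Suppose that each message $\mathsf{Y}_r$ is uniform and independent of $(V_A,V_B,\mathsf{H}_r,\mathsf{K}_r)$. Then, for every $\tau\geq\sum_r(\eta+\theta_r)$,
\begin{equation}
\Isep(\mathcal{E})\leq H(V_AV_B)+\tau\log|\mathcal{W}|+2\sqrt{\tau}.\label{eq:removal}
\end{equation}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:removal}.
\end{proof}

The hypothesis involves the ciphertexts of only one party at a time. In particular, Alice and Bob may hold the same message under the same key.

\section{Distillable Randomness of a Bipartite State}\label{sec:randomness}

We use the definitions of~\cite{LRWW23}. In an LOCC protocol, the parties alternately apply local channels and send classical messages, for a finite number of rounds. The \emph{cost} $c$ of the protocol is the sum of the logarithms of the sizes of the message alphabets. The one-shot quantity $\R^{\varepsilon}(\rho)$ is the supremum of $\log N-c$ over protocols whose output on $\rho$ has fidelity at least $1-\varepsilon$ with $\overline{\Phi}^N$, where the fidelity is $F(\rho,\sigma)\coloneqq\Vert\sqrt{\rho}\sqrt{\sigma}\Vert_1^2$. The asymptotic rates are
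\begin{align}
\R(\rho)&\coloneqq\inf_{\varepsilon\in(0,1)}\liminf_{n\to\infty}\frac1n\R^{\varepsilon}(\rho^{\otimes n}),\\
\Rs(\rho)&\coloneqq\sup_{\varepsilon\in(0,1)}\limsup_{n\to\infty}\frac1n\R^{\varepsilon}(\rho^{\otimes n}).
\end{align}
Both are at most $\log\min\{d_A,d_B\}$, by~\cite[Proposition~5 and Theorem~12]{LRWW23}. We need two elementary properties.

\begin{lemma}[State Conversion]\label{lem:conversion}
Let $a>0$ and $c\geq0$. Suppose that LOCC protocols of cost $cn+o(n)$ convert $an+o(n)$ copies of $\rho$ into a state at trace distance $o(1)$ from $\sigma^{\otimes n}$. Then $\R(\sigma)\leq a\R(\rho)+c$ and $\Rs(\sigma)\leq a\Rs(\rho)+c$.
\end{lemma}

\begin{proof}
Let $m_n=an+o(n)$ be the number of copies used, and let $\varepsilon<\varepsilon'<1$. Converting and then distilling shows that $\R^{\varepsilon}(\sigma^{\otimes n})\leq\R^{\varepsilon'}(\rho^{\otimes m_n})+cn+o(n)$ for large $n$. Since $\R^{\varepsilon'}(\rho^{\otimes m})$ is nondecreasing in $m$, the lower and upper limits of $\R^{\varepsilon'}(\rho^{\otimes m_n})/n$ are $a$ times those of $\R^{\varepsilon'}(\rho^{\otimes m})/m$. Both claims follow.
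\end{proof}

\begin{lemma}[Achievable Rate]\label{lem:achievable}
Suppose that an LOCC protocol of cost $c$ converts $\rho$ into $\lambda\overline{\Phi}^N+(1-\lambda)\nu$, where $\lambda\in[0,1]$ and $\nu$ is a classical state. Then
\begin{equation}
\R(\rho)\geq\lambda\log N-1-c.
\end{equation}
\end{lemma}

\begin{proof}
Let $X$ and $Y$ be the outputs, and let the bit $Z$ indicate the term of the mixture. Then $I(X;Y)\geq I(X;Y|Z)-H(Z)\geq\lambda\log N-1$. The rate $I(X;Y)$ is achievable from a classical state~\cite{AC98,DW04}: Slepian--Wolf coding at rate $H(X|Y)$ lets both parties learn $X^n$, from which they extract nearly uniform bits at rate $H(X)$. Now apply Lemma~\ref{lem:conversion}.
\end{proof}

\section{Upper Bounds for Separable States}\label{sec:converse}

\begin{theorem}\label{thm:converse}
Let $\rho$ be the average of a spanning product ensemble $\mathcal{E}$, and let $v$ be the variance of $h(W)$, with $h$ from Proposition~\ref{prop:dual}. For all $n$ and all $\varepsilon\in[0,1)$,
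\begin{equation}
\R^{\varepsilon}(\rho^{\otimes n})\leq n\Isep(\mathcal{E})+2\sqrt{\frac{nv}{1-\varepsilon}}+\log\frac{4}{1-\varepsilon}.\label{eq:converse}
\end{equation}
In particular, $\Rs(\rho)\leq\Isep(\mathcal{E})$.
\end{theorem}

\begin{proof}
Take a protocol of cost $c$ whose output has fidelity at least $1-\varepsilon$ with $\overline{\Phi}^N$. Measure both outputs in the standard basis, which cannot lower the fidelity. Let $t=(\ell,m,m')$ record the string $\ell$ of all messages and the two outputs. The POVM element of $t$ is a product operator $A_{\ell,m}\otimes B_{\ell,m'}$, each factor being obtained by composing the instruments of one party.

If Bob's part of $\ell$ is held fixed, then summing $A_{\ell,m}$ over Alice's part and over $m$ gives the identity. The same holds with the parties exchanged. Therefore $a(\ell,m)\coloneqq\Tr[A_{\ell,m}\rho_A^{\otimes n}]$ and $b(\ell,m)\coloneqq\Tr[B_{\ell,m}\rho_B^{\otimes n}]$ satisfy
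\begin{equation}
\sum_{\ell,m}a(\ell,m)\cdot\sum_{\ell,m}b(\ell,m)=2^c.
\end{equation}
Let $P$ and $Q$ be the distributions of $t$ on the inputs $\rho^{\otimes n}$ and $(\rho_A\otimes\rho_B)^{\otimes n}$. The probability under $Q$ that both outputs equal $m$ is
\begin{equation}
Q(m,m)=\sum_\ell a(\ell,m)b(\ell,m)\leq\sum_\ell a(\ell,m)\sum_\ell b(\ell,m).
\end{equation}
By the Cauchy--Schwarz inequality, $\sum_m\sqrt{Q(m,m)}\leq2^{c/2}$.

For a real number $\lambda$, let $\mathcal{B}\coloneqq\{t:P(t)>2^\lambda Q(t)\}$. Then $P(m,m)\leq2^\lambda Q(m,m)+P(\mathcal{B},m,m)$, and so
\begin{align}
\sqrt{1-\varepsilon}&\leq\sum_{m=1}^N\sqrt{P(m,m)/N}\notag\\
&\leq2^{(\lambda+c-\log N)/2}+\sqrt{P(\mathcal{B})}.\label{eq:spectrum}
\end{align}

It remains to bound $P(\mathcal{B})$. Think of $\rho^{\otimes n}$ as prepared from independent labels $W_1,\ldots,W_n$, let $T$ be the resulting record, and set $Z\coloneqq\mathbb{E}[\sum_ih(W_i)\,|\,T]$. Proposition~\ref{prop:transcript} says that $\log(P(T)/Q(T))\leq Z$. The mean of $Z$ is $n\Isep(\mathcal{E})$, and its variance is at most $nv$, because conditional expectation does not increase variance. For
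\begin{equation}
\lambda=n\Isep(\mathcal{E})+2\sqrt{nv/(1-\varepsilon)},
\end{equation}
Chebyshev's inequality gives $P(\mathcal{B})\leq(1-\varepsilon)/4$. Substituting into~\eqref{eq:spectrum} yields $\log N-c\leq\lambda+\log\frac4{1-\varepsilon}$, which is~\eqref{eq:converse}.
\end{proof}

A small amount of white noise removes the need for the spanning assumption.

\begin{corollary}\label{cor:noisy}
Let $\mathcal{E}$ be a product ensemble with local dimensions at most $d$, and embed its average $\bar\rho$ locally in $\mathbb{C}^d\otimes\mathbb{C}^d$. For $\eta\in(0,1)$, the separable state
\begin{equation}
\rho\coloneqq(1-\eta)\bar\rho+\eta I/d^2\label{eq:noisy}
\end{equation}
satisfies $\Rs(\rho)\leq\Isep(\mathcal{E})+h_2(\eta)+2\eta\log d$.
\end{corollary}

\begin{proof}
The embedding does not increase $\Isep(\mathcal{E})$, since a separable measurement stays separable when compressed to a product of subspaces. Normalizing the elements of a product of two informationally complete POVMs gives a spanning product ensemble with average $I/d^2$. Join it to $\mathcal{E}$ with weight~$\eta$. The result is spanning and has average $\rho$. A separable measurement reveals at most $h_2(\eta)$ bits about which of the two ensembles was used. Given that choice, it reveals at most $\Isep(\mathcal{E})$ bits in one case, and at most $2\log d$ bits in the other by the Holevo bound. Now apply Theorem~\ref{thm:converse}.
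\end{proof}

\section{Superadditivity of the Distillable Randomness}\label{sec:super}

\subsection{Activation by Ebits}

In the first construction, both parties hold the same long message, encrypted under the same short key. The key is stored in a pair of small ciphertexts that can be read jointly but not by a separable measurement.

\begin{theorem}\label{thm:ebits}
For every sufficiently large $d$, there are a separable state $\rho_d$ of local dimension $d$ and an integer $s=O(\log\log d)$ such that
\begin{align}
\Rs(\rho_d)&\leq1/\log d,\label{eq:ebits-upper}\\
\R(\rho_d\otimes\Phi^{\otimes s})&\geq\log d-O(\log\log d).\label{eq:ebits-lower}
\end{align}
\end{theorem}

\begin{proof}
Set $\eta\coloneqq(\log d)^{-4}$, take $L$ from Lemma~\ref{lem:uncertainty}, and set $k\coloneqq\lceil L/\eta\rceil$ and $N\coloneqq\lfloor d/(k^3L^2)\rfloor$. Both $k$ and $L$ are polynomial in $\log d$. Hence $N\geq k$ for large $d$, and $\log N=\log d-O(\log\log d)$.

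Let $g:\mathbb{Z}_k\to\mathbb{Z}_{k^2}$ be a function, to be chosen below. The label $W=(J,K,Y,M)$ is uniform, with $J,K\in\mathbb{Z}_k$, $Y\in\mathbb{Z}_k\times\mathbb{Z}_{k^2}$, and $M\in\{1,\ldots,N\}$. The local states are
\begin{align}
\alpha_W&\coloneqq\Enc(J;Y)\otimes\Enc(K;M),\\
\beta_W&\coloneqq\Enc\big(J;Y+(K,g(J))\big)\otimes\Enc(K;M).
\end{align}
They have dimension $k^3NL^2\leq d$. Define $\rho_d$ by~\eqref{eq:noisy}.

We first prove~\eqref{eq:ebits-upper}. For every $g$, the two keys and two messages of either party are independent and uniform. Thus Proposition~\ref{prop:removal} applies with trivial base states and four fresh keys, and we can take $\tau=8\eta$. Since $|\mathcal{W}|=k^5N\leq d^2$, Corollary~\ref{cor:noisy} gives
\begin{equation}
\Rs(\rho_d)\leq18\eta\log d+2\sqrt{8\eta}+h_2(\eta)=O\big((\log d)^{-2}\big).
\end{equation}

To prove~\eqref{eq:ebits-lower}, let Alice teleport her first register to Bob. This uses $s\coloneqq\lceil\log(k^3L)\rceil$ ebits and $2s$ bits of communication. Leave aside the white noise for the moment. Given $(J,K)=(j,\kappa)$, the two small registers are in the state $\nu_{j,\kappa}$ proportional to the projector
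\begin{equation}
\Lambda_{j,\kappa}\coloneqq\sum_y\Pi_{j,y}\otimes\Pi_{j,y+(\kappa,g(j))}.
\end{equation}
Bob performs the square-root measurement of these projectors. The Hayashi--Nagaoka inequality~\cite[Lemma~2]{HN03} states that
\begin{equation}
I-(E+E')^{-1/2}E(E+E')^{-1/2}\leq2(I-E)+4E'
\end{equation}
for $0\leq E\leq I$ and $E'\geq0$. It bounds his error probability by
\begin{equation}
4\sum_{(j',\kappa')\neq(j,\kappa)}\Tr[\Lambda_{j',\kappa'}\nu_{j,\kappa}].\label{eq:HN}
\end{equation}
The terms with $j'=j$ vanish. Now let $g$ be a uniformly random function. For $j'\neq j$, the state $\nu_{j,\kappa}$ does not depend on $g(j')$, and the average of $\sum_{\kappa'}\Lambda_{j',\kappa'}$ over $g(j')$ is $I/k^2$. The expectation of~\eqref{eq:HN} is therefore at most $4/k$. Fix a $g$ for which the error probability, averaged over $(J,K)$, is at most $4/k\leq4\eta$.

Bob sends his estimate of $K$ to Alice, and both use it to decrypt their second registers. With probability at least $1-5\eta$, the white noise is absent and the estimate is correct. This event is independent of $M$, and when it occurs both parties obtain $M$. By Lemma~\ref{lem:achievable},
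\begin{equation}
\R(\rho_d\otimes\Phi^{\otimes s})\geq(1-5\eta)\log N-1-2s-\log k,
\end{equation}
which gives~\eqref{eq:ebits-lower}.
\end{proof}

\subsection{Activation by Arbitrary Entangled States}

Teleportation is not available from a bound entangled state. We show instead that any advantage in guessing a label can be converted into an advantage in distilling randomness.

A \emph{guessing game} is a product ensemble $\{p(u),\xi_u\otimes\zeta_u\}_{u\in\mathcal{U}}$ together with a function $x:\mathcal{U}\to\mathcal{X}$. The parties receive $\xi_U\otimes\zeta_U$ and win if Bob outputs $X=x(U)$. Let $\psep$ be the supremum of the probability of guessing $X$ with a separable measurement.

\begin{proposition}[From Guessing to Distillation]\label{prop:transfer}
Suppose that an LOCC protocol assisted by a state $\omega$ wins a guessing game with probability $p'$. Fix an integer $n\geq1$ and $\varepsilon>0$. For every sufficiently large $d$, there is a separable state $\rho$ of local dimension $d$ such that
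\begin{align}
\Rs(\rho)&\leq(n\psep+\varepsilon)\log d,\label{eq:transfer-upper}\\
\R(\rho\otimes\omega^{\otimes n})&\geq\big(1-(1-p')^n-\varepsilon\big)\log d.\label{eq:transfer-lower}
\end{align}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:transfer}.
\end{proof}

\begin{lemma}\label{lem:game}
For every entangled state $\omega$, there is $\mu>1$ with the following property. For every integer $m\geq1$, there are a guessing game and a number $p_m>0$ such that $\psep\leq p_m$, while an LOCC protocol assisted by $\omega^{\otimes m}$ wins with probability $\mu^mp_m$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:game}.
\end{proof}

\begin{theorem}\label{thm:dichotomy}
Let $\omega$ be a state on $\mathbb{C}^{d_1}\otimes\mathbb{C}^{d_2}$. If $\omega$ is separable, then for every bipartite state $\rho$,
\begin{equation}
\R(\rho\otimes\omega)\leq\R(\rho)+2\log(d_1d_2).\label{eq:sep-bound}
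\end{equation}
If $\omega$ is entangled, then the following hold for every $\varepsilon\in(0,1)$.
\begin{enumerate}
\item There is an integer $s=s(\omega,\varepsilon)$ such that, for every sufficiently large $d$, some separable state $\rho$ of local dimension $d$ satisfies
\[
\Rs(\rho)\leq\varepsilon\log d,\quad\R(\rho\otimes\omega^{\otimes s})\geq(1-\varepsilon)\log d.
\]
\item There is $c=c(\omega,\varepsilon)>0$ such that, for every sufficiently large $d$, some separable state $\rho$ of local dimension $d$ satisfies
\[
\Rs(\rho)\leq\varepsilon c\log d,\quad\R(\rho\otimes\omega)\geq c\log d.
\]
\item Some separable state $\rho$ satisfies
\[
\Rs(\rho)\leq\varepsilon,\quad\R(\rho\otimes\omega)\geq1/\varepsilon.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Carath\'eodory's theorem, a separable $\omega$ is a mixture of at most $(d_1d_2)^2$ product states. The parties can therefore prepare it at cost $2\log(d_1d_2)$, and Lemma~\ref{lem:conversion} gives~\eqref{eq:sep-bound}.

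Now let $\omega$ be entangled, and take the games of Lemma~\ref{lem:game}, with $p'=\mu^mp_m\leq1$. For the first claim, set $n\coloneqq\lceil\ln(2/\varepsilon)/p'\rceil$. Then $(1-p')^n\leq\varepsilon/2$, and
\begin{equation}
n\psep\leq(1+\ln(2/\varepsilon))\mu^{-m}\leq\varepsilon/2
\end{equation}
once $m$ is large enough. Proposition~\ref{prop:transfer}, applied to $\omega^{\otimes m}$ with tolerance $\varepsilon/2$, gives the claim with $s=mn$.

For the second claim, apply Proposition~\ref{prop:transfer} with $n=1$ and tolerance $p_m$. This gives $\Rs(\rho)\leq2p_m\log d$. Since $\rho\otimes\omega^{\otimes m}$ can be obtained from $m$ copies of $\rho\otimes\omega$ by discarding systems, Lemma~\ref{lem:conversion} gives
\begin{equation}
\R(\rho\otimes\omega)\geq\frac{\R(\rho\otimes\omega^{\otimes m})}{m}\geq\frac{\mu^m-1}{m}\,p_m\log d.
\end{equation}
Choose $m$ with $(\mu^m-1)/m\geq2/\varepsilon$, and set $c\coloneqq(\mu^m-1)p_m/m$.

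For the third claim, take $c$ and $\rho$ from the second claim, with $\varepsilon^2/2$ in place of $\varepsilon$. For large $d$, set $\lambda\coloneqq1/(\varepsilon c\log d)$ and
\begin{equation}
\rho'\coloneqq\lambda\rho\oplus(1-\lambda)\proj{e}\otimes\proj{e},
\end{equation}
where $|e\rangle$ is an additional local basis vector. From copies of $\rho'$, the parties can select the copies of $\rho$ without communicating. Hence $\R(\rho'\otimes\omega)\geq\lambda\R(\rho\otimes\omega)\geq1/\varepsilon$, by Lemma~\ref{lem:conversion}. Conversely, they can prepare $n$ copies of $\rho'$ with vanishing error from $\lambda n+o(n)$ copies of $\rho$, if Alice samples the positions and describes them with $nh_2(\lambda)+o(n)$ bits. The same lemma gives
\begin{equation}
\Rs(\rho')\leq\lambda\Rs(\rho)+h_2(\lambda)\leq\varepsilon/2+h_2(\lambda),
\end{equation}
which is at most $\varepsilon$ for large $d$.
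\end{proof}

\subsection{Consequences}

\begin{corollary}[Subadditive Bounds]\label{cor:subadditive}
Let $f\geq\R$ be a real-valued function on all bipartite states that is subadditive on tensor products. Then the states of Theorem~\ref{thm:ebits} satisfy
\begin{equation}
f(\rho_d)\geq\log d-O(\log\log d),
\end{equation}
where the implied constant depends only on $f(\Phi)$.
\end{corollary}

\begin{proof}
Combine $f(\rho_d)+sf(\Phi)\geq\R(\rho_d\otimes\Phi^{\otimes s})$ with~\eqref{eq:ebits-lower}.
\end{proof}

By~\cite[Proposition~8]{LRWW23}, this covers $\Gamma$ and its regularization. It therefore also covers the larger quantities $\Upsilon^A$ and $\Upsilon^B$ of~\cite{LRWW23} and the mutual information. Theorem~\ref{thm:converse} escapes the obstruction because it assigns no value to entangled states.

\begin{corollary}[Failure of Asymptotic Continuity]\label{cor:continuity}
For every sufficiently large $d$, there are states $\rho_d$ and $\rho'_d$ of local dimension $2d$, at trace distance $O(\log\log d/\log d)$, such that
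\begin{equation}
\R(\rho'_d)-\Rs(\rho_d)\geq\log d-O(\log\log d).
\end{equation}
\end{corollary}

\begin{proof}
Take $\rho_d$ and $s$ from Theorem~\ref{thm:ebits}. Set $m\coloneqq\lfloor\log d\rfloor$, $\lambda\coloneqq s/m$, and $\rho'_d\coloneqq(1-\lambda)\rho_d\oplus\lambda\Phi^{\otimes m}$. The trace distance between the two states is $\lambda$. With high probability, $n$ copies of $\rho'_d$ contain at least $(1-\lambda)n-o(n)$ copies of $\rho_d$ and $sn-o(n)$ ebits, at positions known to both parties. Lemma~\ref{lem:conversion} gives $\R(\rho'_d)\geq(1-\lambda)\R(\rho_d\otimes\Phi^{\otimes s})$, and the claim follows from Theorem~\ref{thm:ebits}.
\end{proof}

Moving a classical bit from one party to the other changes $\R$ by at most one. Discarding the bit can change it by much more.

\begin{corollary}[Locking]\label{cor:locking}
Fix an integer $b\geq1$ and $\varepsilon>0$. For every sufficiently large $d$, there is a separable state $\rho_{XAB}$, in which Alice's register $X$ consists of $b$ classical bits and $d_A=d_B=d$, such that
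\begin{align}
\R(\rho_{XAB})&\geq(1-\varepsilon)\log d,\\
\Rs(\rho_{AB})&\leq(2^{-b}+\varepsilon)\log d.
\end{align}
\end{corollary}

\begin{proof}
Consider the game in which $X=U$ is a uniform $b$-bit string and the quantum systems are trivial, so that $\psep=2^{-b}$. Let $\rho_{AB}$ be the state constructed from it in Appendix~\ref{app:transfer}, with $n=1$. The second inequality is then~\eqref{eq:transfer-upper}. Extend this state by giving Alice the label $X$, or a uniform string in the white-noise term. She can now win the game with certainty by sending $X$ to Bob. The protocol of Appendix~\ref{app:transfer}, with $p'=1$, gives the first inequality.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that the LOCC-assisted distillable randomness is far from subadditive. A separable state can hold almost $\log d$ bits of correlation, of which classical communication extracts almost nothing and a few ebits release almost everything. The ability to produce an unbounded gain characterizes entanglement. Any finite upper bound that is accurate on all states must therefore give up subadditivity.

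Several questions remain. We do not know whether $\Omega(\log\log d)$ ebits are necessary in Theorem~\ref{thm:ebits}, or whether $\R$ is additive when both states are separable. Our states come from a probabilistic argument and have large dimension, and explicit small examples would be welcome. It would also be useful to remove the spanning assumption from Theorem~\ref{thm:converse}.

\appendices

\section{Proof of Proposition~\ref{prop:dual} (Dual Certificate)}\label{app:dual}

For a separable operator $E$, define
\begin{equation}
\psi(E)\coloneqq\sup\sum_t\Tr[E_t\rho]\,D(q_{E_t}\Vert p),
\end{equation}
where the supremum is over all finite decompositions $E=\sum_tE_t$ into nonzero separable operators, and $\psi(0)\coloneqq0$. This function is finite, because $D(q\Vert p)\leq\max_w\log(1/p(w))$. It is positively homogeneous and superadditive, and therefore concave. Moreover, $\psi(I)=\Isep(\mathcal{E})$.

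Since $I$ is an interior point of the domain, $\psi$ has a supergradient there. That is, some Hermitian $\Omega$ satisfies
\begin{equation}
\psi(E)\leq\psi(I)+\Tr[\Omega(E-I)]
\end{equation}
for every separable $E$. The choices $E=0$ and $E=2I$ show that $\Tr[\Omega]=\psi(I)$, and hence $\psi(E)\leq\Tr[\Omega E]$.

Because $\mathcal{E}$ is spanning, we can write $\Omega=\sum_wp(w)h(w)\sigma_w$ with $h$ real. Taking the trace gives $\sum_wp(w)h(w)=\Isep(\mathcal{E})$. Finally, the decomposition with a single term gives
\begin{equation}
\Tr[E\rho]\,D(q_E\Vert p)\leq\Tr[\Omega E]=\Tr[E\rho]\sum_wq_E(w)h(w),
\end{equation}
which is~\eqref{eq:dual}.

\section{Proof of Lemma~\ref{lem:uncertainty} (Uncertainty Relation)}\label{app:uncertainty}

Let $U_j$, for $j\in\mathbb{Z}_k$, be independent Haar-random unitaries on $\mathbb{C}^N\otimes\mathbb{C}^L$, and set $\Pi_{j,y}\coloneqq U_j(\proj{y}\otimes I)U_j^\dag$.

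Fix a unit vector $|\varphi\rangle$. Each $\langle\varphi|\Pi_{j,y}|\varphi\rangle$ has the beta distribution with parameters $L$ and $(N-1)L$. Its mean is $1/N$ and its variance is at most $1/(N^2L)$. For $C_0\geq16$, it follows that
\begin{equation}
\mathbb{E}[\Delta_j(\varphi)]\leq\frac{1}{2\sqrt L}\leq\frac{\eta}{8}.
\end{equation}
The trace distance between pure states is at most the Euclidean distance between their vectors. Thus $\Delta_j(\varphi)$ is a $1$-Lipschitz function of the uniformly random unit vector $U_j^\dag|\varphi\rangle$. By L\'evy's lemma~\cite{L01}, such a function on the unit sphere of $\mathbb{C}^{NL}$ exceeds its mean by more than $\delta$ with probability at most $e^{-c_0NL\delta^2}$, where $c_0>0$ is universal. Therefore
\begin{equation}
\Pr[\Delta_j(\varphi)>\eta/4]\leq e^{-c_0NL\eta^2/64},
\end{equation}
and these events are independent for different $j$.

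Take an $(\eta/4)$-net of the unit sphere with at most $(9/\eta)^{2NL}$ points, and set $u\coloneqq\lfloor L\eta/2\rfloor+1$. The probability that some point of the net has $\Delta_j>\eta/4$ for at least $u$ keys is at most
\begin{multline}
(9/\eta)^{2NL}\big(ke^{-c_0NL\eta^2/64}\big)^u\\
\leq\exp\Big(NL\big[2\ln(9/\eta)-c_0L\eta^3/256\big]\Big).
\end{multline}
Here we used $k\leq e^N$ and $u\geq L\eta/2$, and we took $C_0\geq128/c_0$. Since $L\geq C_0\eta^{-4}$, the right side is smaller than one for a sufficiently large universal $C_0$. Fix unitaries for which the event fails. By the Lipschitz property, every pure state then has $\Delta_j>\eta/2$ for at most $L\eta/2$ keys. As $\Delta_j\leq1$, this implies
\begin{equation}
\sum_j\big(\Delta_j(\varphi)-\eta/2\big)_+\leq L\eta/2.
\end{equation}
The left side is convex in $\varphi$, so the inequality extends to mixed states. Each key with $\Delta_j(\varphi)>\eta$ contributes more than $\eta/2$ to the sum, and so there are at most $L$ such keys.

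\section{Proof of Proposition~\ref{prop:removal} (Removal of Ciphertexts)}\label{app:removal}

Fix a measurement $\{A_t\otimes B_t\}_t$ with product elements. Let $P$ and $P_0$ be the distributions of $(W,T)$ for $\mathcal{E}$ and for the blank ensemble.

Let $r$ be one of Alice's ciphertext registers, with message alphabet of size $N_r$. Contract $A_t$ with her base state, with her earlier ciphertexts, and with maximally mixed states on her later registers. The result is a positive semi-definite operator on register $r$ that depends only on $t$ and $\mathsf{H}_r$. Let $\varphi_r(t,\mathsf{H}_r)$ be this operator normalized to unit trace, or the maximally mixed state if the operator vanishes. Define $\varphi_r$ for Bob's registers in the same way, using $B_t$.

Now start from the blank ensemble and insert the ciphertexts of each party in order. Inserting the one in register $r$ multiplies the probability of the outcome $t$ by
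\begin{equation}
\phi_r\coloneqq N_r\Tr\big[\varphi_r(t,\mathsf{H}_r)\,\Pi_{\mathsf{K}_r,\mathsf{Y}_r}\big].
\end{equation}
Hence $P=P_0\prod_r\phi_r$. Since $P$ and $P_0$ are both normalized,
\begin{equation}
\frac12\Vert P-P_0\Vert_1=\mathbb{E}_{P_0}\Big(1-\prod_r\phi_r\Big)_+\leq\sum_r\mathbb{E}_{P_0}(1-\phi_r)_+.\label{eq:tv}
\end{equation}
The inequality holds because
\begin{equation}
\prod_r\phi_r\geq\prod_r\min\{\phi_r,1\}\geq1-\sum_r(1-\phi_r)_+.
\end{equation}
Only lower bounds on the factors are needed, and this is why correlations between the two parties' ciphertexts do no harm.

Under $P_0$, the outcome $T$ depends on $W$ only through $(V_A,V_B)$. By hypothesis, $\mathsf{Y}_r$ is therefore uniform given $(T,\mathsf{H}_r,\mathsf{K}_r)$. Averaging over it gives
\begin{equation}
\mathbb{E}_{P_0}(1-\phi_r)_+=\mathbb{E}_{P_0}\,\Delta_{\mathsf{K}_r}\big(\varphi_r(T,\mathsf{H}_r)\big)\leq\eta+\theta_r.
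\end{equation}
For the last step, take $S(T,\mathsf{H}_r)$ to be the set of keys $j$ with $\Delta_j(\varphi_r(T,\mathsf{H}_r))>\eta$. It has at most $L$ elements by Lemma~\ref{lem:uncertainty}. Thus~\eqref{eq:tv} is at most $\tau$.

We may assume that $\tau\leq1$, since otherwise~\eqref{eq:removal} is trivial. By~\cite[Lemma~2]{W16}, the conditional entropies $H(W|T)$ of two classical distributions at total variation distance at most $\tau$ differ by at most
\begin{equation}
\tau\log|\mathcal{W}|+(1+\tau)h_2\Big(\frac{\tau}{1+\tau}\Big)\leq\tau\log|\mathcal{W}|+2\sqrt\tau,
\end{equation}
where we used $h_2(x)\leq2\sqrt{x(1-x)}$. The distribution of $W$ is the same under $P$ and $P_0$, and $I(W;T)_{P_0}\leq H(V_AV_B)$. This proves~\eqref{eq:removal}.

\section{Proof of Proposition~\ref{prop:transfer} (From Guessing to Distillation)}\label{app:transfer}

\subsection{Construction}

Fix $\eta\in(0,1)$ with $(4n+7)\eta\leq\varepsilon$, and take $L$ from Lemma~\ref{lem:uncertainty}. Choose a prime
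\begin{equation}
k\geq\big(|\mathcal{X}||\mathcal{U}|L/\eta\big)^2.\label{eq:prime}
\end{equation}
There are $k+1$ mutually unbiased bases of $\mathbb{C}^k$~\cite{WF89}. Assign a different one, $\{|x,j\rangle\}_{j\in\mathbb{Z}_k}$, to each $x\in\mathcal{X}$. Vectors from different bases have overlap of modulus $k^{-1/2}$.

The label $W$ consists of the following independent variables. For each $i\in\{1,\ldots,n\}$ there is a game label $U_i\sim p$, with $X_i\coloneqq x(U_i)$, and there are uniform $J_i,J'_i\in\mathbb{Z}_k$ and $Y_i\in\mathbb{Z}_k^2$. In addition, there are a uniform key $K\in\mathbb{Z}_k$ and a uniform message $M\in\{1,\ldots,N\}$. For a function $g:\mathbb{Z}_k\to\mathbb{Z}_k$, to be chosen later, set
\begin{equation}
Z_i\coloneqq Y_i+(K,g(J_i)).
\end{equation}
The base states of Alice and Bob are
\begin{equation}
\bigotimes_{i=1}^n\xi_{U_i}\quad\text{and}\quad\bigotimes_{i=1}^n\big(\zeta_{U_i}\otimes\proj{X_i,J_i}_{C_i}\big),
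\end{equation}
so that $V_A=U^n$ and $V_B=(U^n,J^n)$. Their lists of ciphertexts are
\begin{align}
\text{Alice:}&\quad\Big(\bigotimes_{i=1}^n\Enc\big(J_i;(J'_i,Y_i)\big)\Big)\otimes\Enc(K;M),\\
\text{Bob:}&\quad\Big(\bigotimes_{i=1}^n\Enc(J'_i;Z_i)\Big)\otimes\Enc(K;M).
\end{align}
Thus $X_i$ gives access to $J_i$, which opens a ciphertext of Alice. That ciphertext contains the key to one of Bob's, and the two messages together determine $K$.

Both local dimensions are at most $C_1N$, for a constant $C_1$ independent of $N$. Set $N\coloneqq\lfloor d/C_1\rfloor$, which is at least $k$ for large $d$, and define $\rho$ by~\eqref{eq:noisy}. Below, $O(1)$ denotes a term that is bounded as $d\to\infty$.

\subsection{Upper Bound}

This part holds for every $g$. Replacing $Y^n$ by $Z^n$ leaves the joint distribution of the variables unchanged. Hence every message satisfies the hypothesis of Proposition~\ref{prop:removal}. For the same reason, all $n+1$ keys of Bob are fresh, and so is Alice's last key $K$. Each of these $n+2$ registers has $\theta_r\leq L/k\leq\eta$.

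It remains to bound $\theta_r$ for Alice's register with key $J_i$. Fix a separable measurement of the blank ensemble and a list function $S$, and condition on all the independent variables except $U_i$ and $J_i$. All systems other than the $i$th game and $C_i$ are then in a fixed product state. So $T$ is the outcome of a separable measurement $\{E_t\}_t$ of
\begin{equation}
\xi_{U_i}\otimes\zeta_{U_i}\otimes\proj{X_i,J_i}_{C_i}.
\end{equation}
The history of this register does not contain $J_i$, so the list now depends only on $T$ and $U_i$. Let $S_t$ be the union of the lists over all values of $U_i$. Then $|S_t|\leq|\mathcal{U}|L$. Define
\begin{align}
\Xi_{x,t}&\coloneqq\sum_{j\in S_t}\proj{x,j},\\
F_x&\coloneqq\frac1k\sum_t\Tr_{C_i}[E_t(I\otimes\Xi_{x,t})].
\end{align}
Each $F_x$ is separable, and
\begin{equation}
\Pr[J_i\in S_T]=\sum_up(u)\Tr[F_{x(u)}(\xi_u\otimes\zeta_u)].\label{eq:list}
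\end{equation}

The operator $\sum_x\Xi_{x,t}$ has the same norm as the Gram matrix of the vectors $|x,j\rangle$ with $x\in\mathcal{X}$ and $j\in S_t$. This matrix has unit diagonal, and its other entries have modulus at most $k^{-1/2}$. By~\eqref{eq:prime}, its norm is at most $1+\eta$. It follows that
\begin{multline}
(1+\eta)I-\sum_xF_x\\
=\frac1k\sum_t\Tr_{C_i}\Big[E_t\Big(I\otimes\Big((1+\eta)I-\sum_x\Xi_{x,t}\Big)\Big)\Big]
\end{multline}
is a separable operator. So the operators $F_x/(1+\eta)$ can be completed to a separable measurement, and~\eqref{eq:list} is at most $(1+\eta)\psep$. We conclude that $\theta_r\leq\psep+\eta$.

There are $2n+2$ ciphertexts in total, and so Proposition~\ref{prop:removal} applies with $\tau=n\psep+(4n+4)\eta$. Also, $H(V_AV_B)=O(1)$ and $\log|\mathcal{W}|=\log d+O(1)$. Corollary~\ref{cor:noisy} gives
\begin{equation}
\Rs(\rho)\leq\big(n\psep+(4n+6)\eta\big)\log d+O(1),
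\end{equation}
which implies~\eqref{eq:transfer-upper} for large $d$.

\subsection{Lower Bound}

For each $i$, the parties carry out the following steps.
\begin{enumerate}
\item They play the $i$th game using the $i$th copy of $\omega$, and Bob obtains a guess $\hat X_i$.
\item Bob measures $C_i$ in the basis $\hat X_i$ and sends the outcome $\hat J_i$ to Alice.
\item Alice decrypts her $i$th ciphertext with $\hat J_i$ and sends the outcome $(\hat J'_i,\hat Y_i)$ to Bob.
\item Bob decrypts his $i$th ciphertext with $\hat J'_i$ and subtracts $\hat Y_i$, obtaining a pair $(\hat K_i,\hat G_i)$. He accepts the index $i$ if $\hat G_i=g(\hat J_i)$.
\end{enumerate}
Bob then announces $\hat K_i$ for the first accepted index, or an arbitrary key if there is none. Both parties decrypt their last registers with the announced key. The total cost is $O(1)$.

Suppose that the white noise is absent. If $\hat X_i=X_i$, then $\hat J_i=J_i$. Whenever $\hat J_i=J_i$, both decryptions are correct, so that $i$ is accepted and $\hat K_i=K$. The games are independent, and at least one is won with probability $1-(1-p')^n$.

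Call $i$ falsely accepted if it is accepted although $\hat J_i\neq J_i$. Let $g$ be a uniformly random function. Given $J_i$, the distribution of $(\hat J_i,\hat G_i)$ depends on $g$ only through $g(J_i)$. When $\hat J_i\neq J_i$, the value $g(\hat J_i)$ is thus uniform given $(J_i,\hat J_i,\hat G_i)$, and so $i$ is falsely accepted with probability at most $1/k$. We can therefore fix a $g$ for which the probability that some index is falsely accepted is at most $n/k\leq n\eta$.

With probability at least $1-(1-p')^n-(n+1)\eta$, the white noise is absent and Bob announces $K$. This event is independent of $M$, and when it occurs both parties obtain $M$. Lemma~\ref{lem:achievable} gives
\begin{equation}
\R(\rho\otimes\omega^{\otimes n})\geq\big(1-(1-p')^n-(n+1)\eta\big)\log d-O(1),
\end{equation}
which implies~\eqref{eq:transfer-lower} for large $d$.

\section{Proof of Lemma~\ref{lem:game}}\label{app:game}

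Let $\omega$ act on $\mathbb{C}^{d_1}\otimes\mathbb{C}^{d_2}$. Its full transpose $\omega^{\mathsf T}$ is also entangled. By the separating hyperplane theorem, some Hermitian $\Omega$ satisfies $\Tr[\Omega\omega^{\mathsf T}]>0$ and $\Tr[\Omega E]\leq0$ for every separable $E$. For small $\delta>0$, the operator $G\coloneqq I+\delta\Omega$ is separable. It satisfies
\begin{equation}
\mu\coloneqq\Tr[G\omega^{\mathsf T}]>1,\qquad\Tr[GE]\leq\Tr[E]
\end{equation}
for every separable $E$.

The second property passes to tensor powers. Indeed, if $E$ is separable on $m$ copies, then $E'\coloneqq\Tr_{2\cdots m}[E(I\otimes G^{\otimes(m-1)})]$ is separable, and so
\begin{equation}
\Tr[G^{\otimes m}E]=\Tr[GE']\leq\Tr[E']=\Tr\big[G^{\otimes(m-1)}\Tr_1[E]\big].
\end{equation}
Since $\Tr_1[E]$ is separable, induction gives $\Tr[G^{\otimes m}E]\leq\Tr[E]$.

Set $d_*\coloneqq(d_1d_2)^m$. Let $\{U_x\}_x$ be the $d_*^2$ tensor products of a Heisenberg--Weyl unitary on $\mathbb{C}^{d_1^m}$ with one on $\mathbb{C}^{d_2^m}$. In the game, $X$ is uniform and the parties receive the state
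\begin{equation}
\sigma_x\coloneqq U_xG^{\otimes m}U_x^\dag/(\Tr[G])^m.
\end{equation}
Each $\sigma_x$ is separable. We obtain a product ensemble by letting the label consist of $x$ and the index of a term in a product decomposition of $\sigma_x$. For every separable measurement $\{E_x\}_x$,
\begin{equation}
\frac1{d_*^2}\sum_x\Tr[E_x\sigma_x]\leq\frac{\sum_x\Tr[E_x]}{d_*^2(\Tr[G])^m}=\frac{1}{d_*(\Tr[G])^m}\eqqcolon p_m.
\end{equation}

With $\omega^{\otimes m}$ available, each party performs a generalized Bell measurement on the game system and the local share of $\omega^{\otimes m}$, and Alice sends her outcome to Bob. The pair of outcomes specifies a value $x$. The POVM induced on the game systems has the elements
\begin{equation}
\frac{1}{d_*}U_x(\omega^{\mathsf T})^{\otimes m}U_x^\dag.
\end{equation}
The probability of guessing correctly is therefore $\mu^m/(d_*(\Tr[G])^m)=\mu^mp_m$, as claimed.

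\end{document}
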